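\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\betw}{\mathsf{b}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\algo}{\textsf{RELIC}}
\newcommand{\Learn}{\textsf{Learn}}
\newcommand{\Est}{\textsf{Estimate}}
\newcommand{\Repair}{\textsf{Repair}}

\begin{document}
\title{RELIC: Approximating Betweenness Centrality in Fully Dynamic Graphs\\
with $\tO(\eps^{-2/3})$ Amortized Searches per Update}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\em Relic: something that survives from an earlier time}

\begin{abstract}
\algo{} is a randomized algorithm that keeps the betweenness centrality of every
node within additive error $\eps$ while edges are inserted into and deleted from
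a positively weighted graph, directed or not. On any sequence of at least
$1/\eps$ updates that does not depend on its random choices, it runs
$\tO(\eps^{-2/3})$ single-source shortest-path searches per update, amortized.
Existing dynamic sampling algorithms can need order $\eps^{-2}$ searches per
update, and recomputation by searches needs $\Omega(1/\eps)$. For graphs of size
$m$ and vertex diameter $L$, and for $\eps\ge m^{-1/2}$, the amortized update
time is $\tO(m\eps^{-2/3}+L\eps^{-2})$. We prove that the exponent $2/3$ is
optimal among algorithms that see the graph only through the updates and through
searches in its current version. The main tool is a result on dynamic shortest
paths: exact paths for all but an $\eta$ fraction of the pairs between two lists
of nodes can be maintained with $\tO(1/\eta)$ amortized searches per update.
\end{abstract}

\section{Introduction}
The betweenness centrality (\textsc{bc}) of a node is the probability that it is
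internal to a random shortest path between two random nodes~\cite{Freeman}. The
standard exact algorithm runs a shortest-path search from every
node~\cite{Brandes}. On large networks one settles for an additive error $\eps$,
which sampling achieves with roughly $\eps^{-2}$ searches.

Networks also change, and Riondato and Upfal~\cite{ABRA} argue that on a changing
network it is an approximation that one should maintain. Their algorithm
\textsf{ABRA-d}, like its predecessors~\cite{BM,HAY}, stores a sample of pairs of
nodes and repairs the pairs that an update affects. When a central edge is
deleted, a constant fraction of the sample can be affected, and the repair can
cost as much as starting again. So these algorithms leave a basic question open.
\emph{On general graphs, is maintaining an approximation any cheaper than
recomputing it, and by how much?}

We answer this question, up to logarithmic factors, when the cost is measured in
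searches. Recomputation costs $\eps^{-1}$ searches and maintenance costs
$\eps^{-2/3}$.

\paragraph*{Contributions}
Our upper bounds are amortized and hold with high probability. They assume a
fixed node set, positive weights, and updates that do not depend on the random
choices of the algorithm. Ties between shortest paths are allowed, and one update
may change all the edges at a node.
\begin{itemize}
\item We give an algorithm, \algo{}, that maintains all \textsc{bc} values within
$\eps$ using $\tO(\eps^{-2/3})$ searches per update, over any sequence of at
least $1/\eps$ updates (Theorem~\ref{thm:main}). For $\eps\ge m^{-1/2}$, its
update time is $\tO(m\eps^{-2/3}+L\eps^{-2})$, where $m$ is the size of the graph
and $L$ is the largest number of nodes on a shortest path. The second term is the
time needed to write down $\eps^{-2}$ paths.
\item We show how to maintain exact shortest paths for all but an $\eta$ fraction
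of the pairs in $A\times B$, for any lists $A$ and $B$ of nodes. Over at least
$\min\{|A|,|B|\}$ updates, this takes $\tO(1/\eta)$ searches per update
(Theorem~\ref{thm:tracker}). In particular, polylogarithmically many searches per
update keep $99\%$ of these distances exact.
\item We prove that an algorithm that learns about the graph only from the
updates and from searches in the current graph needs $\Omega(\eps^{-2/3})$
searches per update (Theorem~\ref{thm:lower}). This is not a lower bound on the
running time of unrestricted algorithms.
\end{itemize}

The upper bounds come from a dichotomy. Consider the shortest paths that the
algorithm does not know after an update. If many of them share a node, one search
from that node finds all those paths. If they are spread out, finding them is
expensive, but then each later update can destroy only a few of them. We keep
every path we have found, even while it is not shortest, so the expensive case
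cannot recur often. The pairs that remain wrong are corrected statistically.

\paragraph*{Outline}
Sect.~\ref{sec:related} reviews earlier work and Sect.~\ref{sec:prelims} fixes
the model. Sect.~\ref{sec:tracker} shows how to track most shortest paths, and
Sect.~\ref{sec:dynamic} derives \algo{} from it. The lower bounds are in
Sect.~\ref{sec:lower} and open questions are in Sect.~\ref{sec:concl}. The
appendices describe the data structures.

\section{Related Work}\label{sec:related}
For static graphs, the analysis of sampling has moved from the union
bound~\cite{BP} to the VC-dimension~\cite{RK}, and then to progressive sampling
with Rademacher averages~\cite{ABRA,Bavarian,SILVAN} or with adaptive confidence
intervals~\cite{KADABRA}. These works improve the dependence of the sample size
on the graph. In the worst case the sample size remains of order $\eps^{-2}$.

Gopalan, Meka, Raghavendra, Singhal, and Wigderson~\cite{GMRSW}, working in
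communication complexity, gave a debiased estimator for the mean of a function of
two independent variables, whose cost is linear in $1/\eps$. We use it throughout
(Lemma~\ref{lem:debias}). Applied directly to \textsc{bc}, it gives a static
algorithm with $\tO(1/\eps)$ searches. We therefore take $1/\eps$, and not
$\eps^{-2}$, as the cost of recomputation to be beaten.

The dynamic sampling algorithms of~\cite{BMS,BM,HAY,ABRA} are designed for
updates that change few sampled paths. To our knowledge, none has a worst-case or
amortized bound for general updates that improves on one search per sample. Exact
fully dynamic algorithms for all distances~\cite{DI} or for
\textsc{bc}~\cite{PR} have update bounds that are at least quadratic in the
number $n$ of nodes. Karczmarz~\cite{Karczmarz} maintains the exact distances of
$k$ fixed pairs in $\tO((m+k)n^{2/3})$ amortized time. There are also algebraic
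methods for distances in unweighted graphs; see~\cite{BKP} for a recent one.
Theorem~\ref{thm:tracker} gives up a small fraction of the pairs, and in return
the number of searches has no polynomial dependence on $n$.

We borrow several other ideas. Special treatment of the nodes that lie on many
paths is central to worst-case dynamic shortest paths~\cite{ACK,PGW}, where the
number of such nodes is controlled through a bound on the number of hops. Our
amortization needs no such bound. We select these nodes by sampling at increasing
rates, as in parallel set cover~\cite{BRS,DDLM}. We break ties with exponential
priorities that are generated lazily, in the spirit of~\cite{MTM}. The signed
combination of grids in Sect.~\ref{sec:dynamic} is the sparse-grid construction
that also underlies multi-index Monte Carlo~\cite{MIMC}.

\section{Preliminaries}\label{sec:prelims}

\subsection{Dynamic Graphs and Betweenness Centrality}
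Let $G_0,\dots,G_T$ be simple directed graphs with positive edge weights on a
fixed set $V$ of $n\ge2$ nodes. An undirected edge is treated as two directed
edges. The \emph{update} at time $\tau\ge1$ produces $G_\tau$ by inserting and
deleting any edges incident to one node $x_\tau$. Every inserted edge is regarded
as a new object, so each edge is present during an interval of times. A change of
weight is a deletion and an insertion.

The sequence is fixed in advance and is revealed one update at a time. The
algorithm knows $T$, which it uses only inside logarithms. Let $m$ bound the
number of nodes plus edges of each $G_\tau$. Let $L$ bound the \emph{vertex
diameter} of each $G_\tau$, i.e., the largest number of nodes on a shortest path.
The algorithm does not need to know $L$.

In a given graph, $d(s,t)$ is the distance from $s$ to $t$ and $\sigma(s,t)$ is
the number of shortest paths. Let $f_v(s,t)$ be the fraction of these paths to
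which $v$ is internal. We set $f_v(s,t)=0$ if $s=t$ or if $t$ is unreachable from
$s$.

\begin{definition}[\cite{Freeman}]
The \emph{betweenness centrality} of a node $v$ is
$\betw(v)=\frac{1}{n(n-1)}\sum_{s,t\in V}f_v(s,t)$. Its value in $G_\tau$ is
denoted by $\betw_\tau(v)$.
\end{definition}

\begin{definition}
A \emph{search} at a node $c$ returns the distances $d(c,\cdot)$ and $d(\cdot,c)$
in the current graph, the DAG of all shortest paths from $c$, and the DAG of all
shortest paths to $c$.
\end{definition}

A search takes $O(m\log n)$ time. As is usual for \textsc{bc}, arithmetic on
weights and path counts has unit cost. We also assume that uniform and
exponential random variables can be drawn at unit cost. The notation $\tO$ hides
factors polylogarithmic in $n$, $T$, the number of tracked pairs, and the
inverses of the accuracy and confidence parameters.

\subsection{Sampling Rows and Columns}
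Let $g$ be a real function on a finite product $\mathcal X\times\mathcal Y$ with
the uniform distribution. Write $\bar g$ for its mean and
$\|g\|=(\E g^2)^{1/2}$. Decompose it as
\begin{equation}\label{eq:anova}
g(x,y)=\bar g+g^{\rm r}(x)+g^{\rm c}(y)+g^\circ(x,y),
\end{equation}
where $g^{\rm r}(x)=\E_y\,g(x,y)-\bar g$ and $g^{\rm c}(y)=\E_x\,g(x,y)-\bar g$.
The four terms are orthogonal, so each has norm at most $\|g\|$.

\begin{lemma}\label{lem:degenerate}
If $x_1,\dots,x_p\in\mathcal X$ and $y_1,\dots,y_q\in\mathcal Y$ are independent
and uniform, then
\[
\E\Big(\frac1{pq}\sum_{i,j}g^\circ(x_i,y_j)\Big)^2\le\frac{\|g\|^2}{pq}.
\]
\end{lemma}
\begin{proof}
The function $g^\circ$ has mean zero in each argument when the other is fixed.
Hence distinct summands are uncorrelated.
\end{proof}

\begin{lemma}[debiased estimator, after~\cite{GMRSW}]\label{lem:debias}
Sample $q$ rows $x_i$ and $q$ columns $y_j$ independently and uniformly, and let
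\[
Z=\frac1q\sum_i\E_y\,g(x_i,y)+\frac1q\sum_j\E_x\,g(x,y_j)
-\frac1{q^2}\sum_{i,j}g(x_i,y_j).
\]
For an integer $\Lambda\ge1$, the median of $8\Lambda+1$ independent copies of
$Z$ is within $2\|g\|/q$ of $\bar g$ with probability at least $1-e^{-\Lambda}$.
\end{lemma}
\begin{proof}
We have $\bar g-Z=q^{-2}\sum_{i,j}g^\circ(x_i,y_j)$. By
Lemma~\ref{lem:degenerate} and Chebyshev's inequality, one copy has the stated
accuracy with probability at least $3/4$. Hoeffding's inequality gives the claim
for the median.
\end{proof}

\section{Tracking Most Shortest Paths}\label{sec:tracker}
Fix lists $A=(s_a)$ and $B=(t_b)$ of nodes, possibly with repetitions. A
\emph{pair} is a pair of indices $\pi=(a,b)$, and its walks are the walks from
$s_a$ to $t_b$. Let $K=|A||B|$ and $\kappa=\min\{|A|,|B|\}$. The \emph{mass} of a
set of pairs is its size divided by $K$. This section describes a data structure
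for $A\times B$, which we call a \emph{tracker}.

\medskip\noindent{\bf Designated paths.}
For each pair $\pi$, give each of its walks an independent exponential
\emph{priority} of mean $1$. Priorities are independent across pairs and never
change. Order the walks of $\pi$ by length, and by priority when the lengths are
equal. The \emph{designated path} $D_\tau(\pi)$ is the first walk in this order
that is present in $G_\tau$. If there is none, it is the symbol $\bot$, which
contains no nodes. At any fixed time, the designated paths are independent,
uniformly random shortest paths.

\medskip\noindent{\bf Candidates.}
For each pair the tracker has a store of walks, initially empty. A stored walk is
discarded only when one of its edges is deleted. The \emph{candidate} of $\pi$ is
the first stored walk in the order above, or $\bot$ if the store is empty. The
pair is \emph{right} if its candidate is $D_\tau(\pi)$, and \emph{wrong}
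otherwise. A wrong pair has $D_\tau(\pi)\neq\bot$. At any moment, let
\[
U=\text{mass of the wrong pairs},\qquad
u(v)=\text{mass of the wrong pairs $\pi$ with }v\in D_\tau(\pi).
\]
Here the endpoints count as nodes of a path. The tracker does not know these
quantities, nor which pairs are wrong.

\subsection{Algorithm Description and Analysis}
The tracker has parameters $\eta,\delta\in(0,1)$. Let
$\Lambda=\lceil C_0\ln(n(T+1)K/(\eta\delta))\rceil$ for a sufficiently large
constant $C_0$. We use two operations.

\paragraph*{Learning from a set of nodes}
For $H\subseteq V$, the operation $\Learn(H)$ does the following for every pair.
It takes the first walk of the current graph that meets $H$, and stores it if it
precedes the candidate. Every walk precedes $\bot$. The analysis uses two
properties:
\begin{itemize}
\item after $\Learn(H)$, every pair whose designated path meets $H$ is right;
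\item a right pair stays right until the next update, so $U$ and all $u(v)$ can
only decrease between updates.
\end{itemize}
The priorities are too many to be drawn in advance. The following lemma, proved
in Appendix~\ref{app:learn}, allows us to reason as if they were.

\begin{lemma}\label{lem:learn}
Any adaptive sequence of $\tO(T+1)$ calls to \Learn{} can be simulated with
exactly the correct distribution. A call $\Learn(H)$ uses $|H|$ searches and no
other access to the graph. With probability at least $1-\delta/2$, every call
takes time $\tO(|H|(m+K)+KL)$, including the later cost of discarding the walks
that it stores.
\end{lemma}

\paragraph*{Estimating}
Let $g(\pi)$ be a function of the designated path of $\pi$ and of its candidate
at the present moment. The operation $\Est(q)$ first saves all candidates. It
samples the rows and columns required by Lemma~\ref{lem:debias}, and calls
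\Learn{} on their nodes. Every pair in these rows and columns is then right, so
its designated path is known. The operation can thus evaluate $g$ there, using
the saved candidates, and return the median of Lemma~\ref{lem:debias}.

One call costs $O(q\Lambda)$ searches and serves many functions $g$ at once.
Taking $g$ to be an indicator function, we obtain estimates with
\begin{equation}\label{eq:est}
|\widehat U-U|\le\frac{2\sqrt U}{q},\qquad
|\widehat u(v)-u(v)|\le\frac{2\sqrt{u(v)}}{q}\quad(v\in V).
\end{equation}
Each inequality fails with probability at most $e^{-\Lambda}$. In
\eqref{eq:est}, $U$ and $u(v)$ are the values at the \emph{start} of the call.
Each copy of $Z$ is a weighted sum over the pairs. Therefore all $n+1$ estimates
are obtained by traversing the paths, in $\tO(KL+n+q)$ time beyond the call to
\Learn{}.

\paragraph*{Repairing}
Set
\[
J=\lceil\log_2(8\kappa/\eta)\rceil,\quad I=\lceil\log_2n\rceil,\quad
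\gamma=\frac{\eta}{8J},\quad \lambda_j=2^{-j},\quad \eta_j=\eta-4j\gamma .
\]
At each time $\tau=0,\dots,T$, the tracker discards the destroyed walks and runs
the following procedure.

\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\textbf{Algorithm 1:} \Repair
\begin{tabbing}
\quad\=\quad\quad\=\quad\quad\=\quad\quad\=\kill
1\>\textbf{for} $j=1,\dots,J$:\\
2\>\>obtain $\widehat U$ from $\Est(\lceil2\sqrt\eta/\gamma\rceil)$;
\textbf{if} $\widehat U\le\eta_j$ \textbf{then return}\\
3\>\>$C\leftarrow V$\\
4\>\>\textbf{for} $i=0,\dots,I$:\\
5\>\>\>obtain $\widehat u$ from $\Est(\lceil8/\sqrt{\lambda_j}\rceil)$\\
6\>\>\>$C\leftarrow\{v\in C:\widehat u(v)\ge\lambda_j\}$\\
7\>\>\>form $H$ by taking each node of $C$ independently with probability
$2^{i-I}$\\
8\>\>\>$\Learn(H)$
\end{tabbing}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:tracker}
With probability at least $1-\delta$, the following hold.
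\begin{enumerate}
\item At every time $\tau$, when \Repair{} ends, the wrong pairs have mass at
most $\eta$.
\item The total number of searches is $\tO((T+\kappa)/\eta)$.
\item The total time is $\tO\big((T+\kappa)(m+K)/\eta+(T+1)KL\big)$.
\end{enumerate}
\end{theorem}

We call an iteration $j$ of the outer loop a \emph{stage} if it does not return
on line~2. A stage includes its execution of line~2. Its \emph{gain}
$g_{\tau,j}$ is the decrease of $U$ during the stage. The iterations of the inner
loop are \emph{rounds}.

In the analysis we fix the priorities and exclude three kinds of bad event. The
first is a failure of~\eqref{eq:est}. The other two concern a round $i$ and a
pair with designated path $D$, where $C$ and $H$ are as on line~7:
\begin{align}
&2^{i-I}|C\cap D|>\Lambda\quad\text{and}\quad H\cap D=\emptyset;\label{eq:bad1}\\
&2^{i-I}|C\cap D|\le2\Lambda\quad\text{and}\quad|H\cap D|>12\Lambda.\label{eq:bad2}
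\end{align}
Given the past, each has probability at most $e^{-\Lambda}$, the second by a
Chernoff bound. There are $O((T+1)JI(n+K))$ events in all, so with probability at
least $1-\delta/2$ none occurs. We assume this in the next three lemmas.

The first lemma says that a stage spreads out the unknown paths, and that its
gain pays for the nodes it selects.

\begin{lemma}\label{lem:stage}
At the end of stage $j$ we have $u(v)\le2\lambda_j$ for all $v$. At its start we
have $u(v)\le4\lambda_j$ for all $v$. The sets $H$ formed on line~7 during the
stage have total size at most $24\Lambda\,g_{\tau,j}/\lambda_j$.
\end{lemma}
\begin{proof}
On line~5, \eqref{eq:est} gives
$|\widehat u(v)-u(v)|\le\sqrt{u(v)\lambda_j}/4$. Hence, at the start of a round,
a node that is dropped on line~6 has $u(v)<2\lambda_j$, and a node that is kept
has $u(v)\ge\lambda_j/2$. A node that is never dropped belongs to $H$ in round
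$I$, after which $u(v)=0$. This proves the first claim. The second is the first
applied to stage $j-1$, and is trivial for $j=1$.

Consider a pair that is wrong at the start of round $i$, with designated path
$D$. If $i\ge1$, the set $H$ of round $i-1$ missed $D$. Since~\eqref{eq:bad1} did
not occur in that round and $C$ only shrinks, we have
$2^{i-I}|C\cap D|\le2\Lambda$ in round $i$. This also holds for $i=0$, because
$2^{-I}n\le1$. Since~\eqref{eq:bad2} does not occur, $|H\cap D|\le12\Lambda$.

Let $w$ be the mass of the pairs that are wrong at the start of the round and
whose designated paths meet $H$. With $u$ evaluated at the start of the round,
\[
|H|\,\lambda_j/2\le\sum_{v\in H}u(v)\le12\Lambda w .
\]
All these pairs are right at the end of the round. So the values $w$ of the
different rounds add up to at most $g_{\tau,j}$.
\end{proof}

Call a stage \emph{productive} if its gain is at least $\gamma$. The thresholds
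$\eta_j$ decrease with $j$ in order to make the last stage productive.

\begin{lemma}\label{lem:last}
When \Repair{} ends, $U\le\eta$. If it executes at least one stage, its last
stage is productive.
\end{lemma}
\begin{proof}
On line~2 we have $|\widehat U-U|\le\gamma\sqrt{U/\eta}$. If $U>\eta$, then
$\widehat U\ge U(1-\gamma/\eta)>\eta-\gamma>\eta_j$. If $U\le\eta$, the error is
at most $\gamma$. Consequently, at the start of iteration $j$, we have
$U\le\eta_j+\gamma\le\eta$ if the iteration returns, and $U>\eta_j-\gamma$ if it
does not.

If the last stage is $j<J$, its gain is therefore more than
$(\eta_j-\gamma)-(\eta_{j+1}+\gamma)=2\gamma$.

Suppose that the last stage is $J$. The designated path of every wrong pair
contains a node of the shorter of the lists $A$ and $B$. By
Lemma~\ref{lem:stage}, at the end we have $U\le2\kappa\lambda_J\le\eta/4$. Since
$\eta_J=\eta/2$, the gain is more than $\eta/4-\gamma\ge\gamma$.
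\end{proof}

\subsection{Amortizing the Repairs}
A single stage may perform far more than $1/\eta$ searches. The next lemma, which
is the core of the analysis, limits how often this can happen.

\begin{lemma}\label{lem:amortize}
For every $j$,
\[
\sum_{\tau:\ \text{stage $j$ is productive at time }\tau}
\frac{g_{\tau,j}}{\lambda_j}\ \le\ \frac{16(T+1)}{\gamma}+\frac{32\kappa}{\eta}.
\]
\end{lemma}
\begin{proof}
Divide the times $0,\dots,T$ into windows of
$1+\lfloor\gamma/(8\lambda_j)\rfloor$ consecutive times, the last window possibly
shorter. There are at most $1+8\lambda_j(T+1)/\gamma$ windows. Fix a window
$[\tau_0,\tau_1]$ and let $X=\{x_\tau:\tau_0<\tau\le\tau_1\}$. Then
$|X|\le\gamma/(8\lambda_j)$, and the graph induced on $V\setminus X$ is the same
throughout the window.

Say that a pair is \emph{settled} at a time $\tau$ of the window if it changes
from wrong to right during stage $j$ at time $\tau$, and $D_\tau(\pi)$ avoids
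$X$. By Lemma~\ref{lem:stage}, at the start of the stage the wrong pairs whose
designated paths meet $X$ have mass at most $4\lambda_j|X|\le\gamma/2$. So a
productive stage settles a mass of at least $g_{\tau,j}/2$.

No pair is settled twice in the window. Suppose that $\pi$ were settled at times
$\tau<\tau'$. Both $D_\tau(\pi)$ and $D_{\tau'}(\pi)$ avoid $X$, so both are
present throughout the window. Each is the first walk of $\pi$ in a graph that
contains the other, so they are equal. This path is in the store at time $\tau$
and loses no edge before $\tau'$. Thus $\pi$ is already right when \Repair{}
starts at time $\tau'$, a contradiction.

The gains of the productive stages $j$ in one window therefore add up to at most
$2$. Multiply by the number of windows, divide by $\lambda_j$, and use
$1/\lambda_j\le2^J\le16\kappa/\eta$.
\end{proof}

Between the times $\tau$ and $\tau'$ in this proof, the stored path may stop
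being shortest many times. This is why the tracker keeps such paths.

\begin{proof}[Proof of Theorem~\ref{thm:tracker}]
The first claim is part of Lemma~\ref{lem:last}.

At one time $\tau$, the executions of line~2 use $\tO(1/\sqrt\eta)$ searches. By
Lemma~\ref{lem:stage} and the inequality
$1/\sqrt\lambda\le1/\gamma+\gamma/\lambda$, the rest of stage $j$ uses
\[
\tO\Big(\frac1{\sqrt{\lambda_j}}+\frac{g_{\tau,j}}{\lambda_j}\Big)
=\tO\Big(\frac1\gamma+\frac{\gamma+g_{\tau,j}}{\lambda_j}\Big)
\]
searches. If the stage is productive, the last fraction is at most
$2g_{\tau,j}/\lambda_j$. Otherwise it is at most
$2\gamma/\lambda_j\le2g_{\tau,j^*}/\lambda_{j^*}$, where $j^*\ge j$ is the last
stage, which is productive by Lemma~\ref{lem:last}. Since $J=\tO(1)$, the number
of searches at time $\tau$ is
\[
\tO\Big(\frac1\gamma+\sum_{j\text{ productive}}\frac{g_{\tau,j}}{\lambda_j}\Big).
\]
Summing over $\tau$ with Lemma~\ref{lem:amortize} proves the second claim.

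There are $O(JI)=\tO(1)$ calls to \Learn{} and \Est{} at each time. The third
claim thus follows from the second and from Lemma~\ref{lem:learn}.
\end{proof}

\section{Dynamic Graph BC Approximation}\label{sec:dynamic}
We now build \algo{} from trackers. There are two steps: correcting for the wrong
pairs of a tracker, and choosing lists that represent the whole graph.

\paragraph*{Correcting a tracker}
For a walk $P$, let $\chi_v(P)=1$ if $v$ lies on $P$ and is neither of its
endpoints, and let $\chi_v(P)=0$ otherwise. Let $\beta_\tau(v)$ be the mean of
$\chi_v(D_\tau(\pi))$ over the pairs of a tracker. After \Repair{}, let $P(\pi)$
be the candidate of $\pi$, and write
\[
\beta_\tau(v)=\frac1K\sum_\pi\chi_v(P(\pi))+\bar r_v,\qquad
r_v(\pi)=\chi_v(D_\tau(\pi))-\chi_v(P(\pi)).
\]
The first term is computed exactly for all $v$ in $O(KL+n)$ time. The residual
$r_v$ vanishes on right pairs and $|r_v|\le1$, so $\|r_v\|\le\sqrt\eta$. By
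Lemma~\ref{lem:debias}, one call $\Est(\lceil2\sqrt\eta/\eps'\rceil)$ gives
estimates with
\begin{equation}\label{eq:corrected}
|\widehat\beta_\tau(v)-\beta_\tau(v)|\le\eps'\quad\text{for all }v,
\end{equation}
except with probability $ne^{-\Lambda}$. The amortized number of searches is now
$\tO(1/\eta+\sqrt\eta/\eps')$. Balancing these two terms produces the exponent
$2/3$.

\paragraph*{Choosing the lists}
A single random grid $A\times B$ would need order $\eps^{-2}$ rows and as many
columns. A signed combination of thin grids needs only $\tO(\eps^{-2})$ pairs.
Let $h$ be the least positive integer with $10(h+1)2^{-h/2}\le\eps/4$, so that
$2^h=\tO(\eps^{-2})$. Draw nodes $s_1,\dots,s_{2^h}$ and $t_1,\dots,t_{2^h}$
independently and uniformly. For all $i,j\ge0$ with $i+j\in\{h-1,h\}$, create a
tracker on the lists $(s_a)_{a\le2^i}$ and $(t_b)_{b\le2^j}$. Let
$\beta^{i,j}_\tau(v)$ be its mean, as defined above, and set
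\begin{equation}\label{eq:Y}
Y_\tau(v)=\sum_{i+j=h}\beta^{i,j}_\tau(v)-\sum_{i+j=h-1}\beta^{i,j}_\tau(v).
\end{equation}

\begin{lemma}\label{lem:grid}
For each $\tau$ and $v$, with probability at least $3/4$,
$\big|Y_\tau(v)-\frac{n-1}{n}\betw_\tau(v)\big|\le\eps/4$.
\end{lemma}
\begin{proof}
Apply~\eqref{eq:anova} to $f=f_v$ on $V\times V$. Its mean is
$\bar f=\frac{n-1}n\betw_\tau(v)$, and $\|f\|\le1$. We get
\[
\beta^{i,j}_\tau(v)=\bar f+2^{-i}\sum_{a\le2^i}f^{\rm r}(s_a)
+2^{-j}\sum_{b\le2^j}f^{\rm c}(t_b)+N_{i,j}.
\]
The term $N_{i,j}$ is the sum of two averages over the grid. The first is the
average of $f^\circ$, whose $L_2$ norm is at most $2^{-(i+j)/2}$ by
Lemma~\ref{lem:degenerate}. The second is the average of
$\chi_v(D_\tau(a,b))-f(s_a,t_b)$. Given the lists, these differences are
independent and centered, with variance at most $1/4$. Hence $N_{i,j}$ has $L_2$
norm at most $\frac32\,2^{-(i+j)/2}$.

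In~\eqref{eq:Y}, the constant terms add up to $\bar f$. The averages of
$f^{\rm r}$ cancel except for $i=h$, and those of $f^{\rm c}$ cancel except for
$j=h$. By the triangle inequality, $Y_\tau(v)-\bar f$ has $L_2$ norm at most
\[
\big(2+\tfrac32\sqrt2\,(2h+1)\big)2^{-h/2}\le5(h+1)2^{-h/2}\le\eps/8 .
\]
Chebyshev's inequality completes the proof.
\end{proof}

\paragraph*{The algorithm}
\algo{} creates $R=8\lceil\ln(2n(T+1)/\delta)\rceil+1$ independent copies of this
family of $2h+1$ trackers. Every tracker uses
\[
\eta=\eps^{2/3},\qquad\eps'=\frac{\eps}{4(2h+1)},\qquad
\text{confidence parameter }\delta'=\frac{\delta}{4R(2h+1)} .
\]
At each time, \algo{} repairs and corrects every tracker. In each copy it
evaluates~\eqref{eq:Y} with $\widehat\beta$ in place of $\beta$. Its output
$\widetilde\betw_\tau(v)$ is $\frac n{n-1}$ times the median of the $R$ results.

\begin{theorem}[correctness and cost]\label{thm:main}
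Let $\eps,\delta\in(0,1)$. Let $G_0,\dots,G_T$ be a sequence of positively
weighted graphs on the same nodes, fixed in advance, in which each update changes
only edges incident to one node. With probability at least $1-\delta$:
\begin{enumerate}
\item $|\widetilde\betw_\tau(v)-\betw_\tau(v)|\le\eps$ for all times $\tau$ and
all nodes $v$;
\item \algo{} performs $\tO\big((T+1/\eps)\,\eps^{-2/3}\big)$ searches, including
initialization;
\item its total time is
$\tO\big((T+1/\eps)(m+\eps^{-2})\,\eps^{-2/3}+(T+1)L\eps^{-2}\big)$.
\end{enumerate}
For $T\ge1/\eps$ and $\eps\ge m^{-1/2}$, the amortized update time is thus
$\tO(m\eps^{-2/3}+L\eps^{-2})$.
\end{theorem}
\begin{proof}
A correction is one more call to \Learn{} per time step. It only adds walks to
the stores, so the proof of Theorem~\ref{thm:tracker} is unaffected. For one
tracker, the conclusions of that theorem and~\eqref{eq:corrected} hold at all
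times, except with probability $2\delta'$. So they hold for all trackers, except
with probability $\delta/2$.

By Hoeffding's inequality and a union bound, except with probability $\delta/2$,
for every $\tau$ and $v$ more than half of the copies satisfy the inequality of
Lemma~\ref{lem:grid}. Replacing $\beta$ by $\widehat\beta$ changes~\eqref{eq:Y}
by at most $(2h+1)\eps'=\eps/4$. The median is thus within $\eps/2$ of
$\frac{n-1}n\betw_\tau(v)$. Since $\frac n{n-1}\le2$, the first claim follows.

There are $\tO(1)$ trackers. Each has $K\le2^h=\tO(\eps^{-2})$ and
$\kappa\le2^{h/2}=\tO(1/\eps)$. A correction uses
$\tO(\sqrt\eta/\eps')=\tO(\eps^{-2/3})$ searches. The other two claims now follow
from Theorem~\ref{thm:tracker} and Lemma~\ref{lem:learn}.
\end{proof}

\subsection{Special Cases}
If edges are only inserted, \Repair{} is unnecessary. An initial call to \Learn{}
on the shorter list makes every pair right. After an insertion, each designated
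path is unchanged or contains $x_\tau$, so $\Learn(\{x_\tau\})$ keeps every pair
right. The factor $\eps^{-2/3}$ is therefore due to deletions.

If shortest paths are unique, as is often assumed for road networks, the vertex
diameter can be removed from the running time. The price is a larger polynomial
in $1/\eps$. The proof is in Appendix~\ref{app:unique}.

\begin{theorem}\label{thm:unique}
In the setting of Theorem~\ref{thm:main}, suppose that every $G_\tau$ has at most
one shortest path from any node to any other. Then the first two claims of that
theorem can be achieved in total time
$\tO\big((T+1/\eps)(m\eps^{-2/3}+\eps^{-O(1)})\big)$.
\end{theorem}

\section{Lower Bounds}\label{sec:lower}
A \emph{search algorithm} knows $V$ and is told every update. It obtains all
other information about the graph from searches in the current graph. Its memory
and computation are unlimited. \algo{} is a search algorithm. We call a search
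algorithm \emph{$\eps$-accurate} if, on every input and at each time, it outputs
all \textsc{bc} values within $\eps$ with probability at least $2/3$.

\begin{theorem}\label{thm:lower}
Let $\eps$ be sufficiently small and let $T\ge1/\eps$. Every $\eps$-accurate
search algorithm performs $\Omega(T\eps^{-2/3})$ searches in expectation on some
sequence of $T$ single-edge updates. The graphs in this sequence are weighted
DAGs with $O(T)$ nodes, unique shortest paths, and vertex diameter at most $8$.
\end{theorem}

We use a standard fact about estimating a sum of random bits.

\begin{lemma}\label{lem:bits}
Suppose that a procedure adaptively reads some of $N\ge100$ independent fair
bits, and estimates their sum within $\sqrt N/20$ with probability at least
$2/3$. Then it reads at least $N/6$ bits in expectation.
\end{lemma}
\begin{proof}
Condition on an execution that reads at most $N/2$ bits. The sum of the unread
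bits takes each value with probability at most $\sqrt{2/N}$. So the estimate is
accurate with probability at most $(\sqrt N/10+1)\sqrt{2/N}<1/3$. Hence more than
$N/2$ bits are read with probability at least $1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $r=\lfloor(320\eps)^{-2/3}\rfloor\ge100$, let $Q=\lfloor T/(10r)\rfloor\ge1$,
and let $M=6Q$. We hide random bits in the initial graph, so that a few updates
expose $r$ new bits while a search reveals only one. Edges have weight $1$ unless
stated otherwise.

\emph{The graph.} There are nodes $s_a$ for $1\le a\le r$ and $t_b$ for
$1\le b\le2r$. Each $s_a$ has $M$ private leaves with edges into it, and each
$t_b$ has edges to $M$ private leaves. There are also $Q$ disjoint \emph{blocks}.
A block has nodes $e_a$, $z_b$, and $p_j,q_j$ for $0\le j\le r$. With $W=5r^2$,
its edges are:
\begin{itemize}
\item $e_a\to p_0$, $p_0\to q_0$, and $q_0\to z_b$;
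\item for $j\ge1$, $e_a\to p_j$ of weight $W-4ja$, and $q_j\to z_b$ of weight
$W+4jb-2j^2$;
\item a \emph{hidden edge} $e_a\to z_b$ of weight $2W+2(b-a)^2$, present with
probability $1/2$, independently for all $a$, $b$, and all blocks.
\end{itemize}
The number of nodes is $n=3r(M+1)+Q(5r+2)\le4r(M+2)=O(T)$.

\emph{The updates.} The blocks are used one after another. To use a block, insert
its $3r$ attaching edges $s_a\to e_a$ and $z_b\to t_b$. Then, for $j=1,\dots,r$,
perform four updates:
\[
\text{insert }p_j\to q_j,\quad\text{delete }p_0\to q_0,\quad
\text{insert }p_0\to q_0,\quad\text{delete }p_j\to q_j .
\]
The time after the second of these updates is the \emph{$j$-th critical time} of
the block. Finally, delete the attaching edges. A block takes $10r$ updates. Pad
the sequence to length $T$ by toggling one attaching edge.

\emph{What a search reveals.} While $p_0\to q_0$ is present in a block, no hidden
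edge of that block lies on a shortest path, so searches do not depend on these
edges. At the $j$-th critical time, the route $e_a\to p_j\to q_j\to z_b$ has
length $2W+4j(b-a)-2j^2+1$. The weight of the hidden edge $e_a\to z_b$, minus
this length, equals
\[
2(b-a-j)^2-1 .
\]
This is negative if $b=a+j$ and positive otherwise. So only the $r$ hidden edges
$e_a\to z_{a+j}$ of this block matter, and they are independent of everything
seen earlier. Any node reaches at most one $e$-node, or is reached from at most
one $z$-node, and not both. Thus a search depends on at most one of these $r$
bits.

\emph{What the output reveals.} Let $S$ be the number of these $r$ edges that are
present. Exactly $M+2$ nodes reach $e_a$ and exactly $M+2$ are reached from
$z_b$, counting $e_a$ and $z_b$ themselves. Including the paths that end at
$q_j$, we obtain
\[
n(n-1)\,\betw(p_j)=(M+2)^2(2r^2-S)+r(M+2).
\]
An estimate of $\betw(p_j)$ within $\eps$ therefore determines $S$ within
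$16r^2\eps\le\sqrt r/20$. By Lemma~\ref{lem:bits}, the algorithm performs at
least $r/6$ searches in expectation at each of the $Qr\ge T/20$ critical times.
The total is at least $Tr/120$ on average over the hidden edges, and hence for
some choice of them.
\end{proof}

The same lemma shows that recomputation cannot match
Theorem~\ref{thm:main}. This is the analogue for searches of the linear
dependence on $1/\eps$ in~\cite{GMRSW}, and we include it for comparison.

\begin{proposition}
For sufficiently small $\eps$, every $\eps$-accurate search algorithm performs
$\Omega(1/\eps)$ searches in expectation on some static unweighted directed
graph.
\end{proposition}
\begin{proof}
Let $k=\lfloor1/(120\eps)\rfloor\ge10$. Take $k$ sources with edges into a node
$v$, and $k$ targets with edges from $v$. Add each source-to-target edge
independently with probability $1/2$. If $S$ of these are present, then
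$n(n-1)\betw(v)=k^2-S$, where $n(n-1)\le6k^2$. So the output determines $S$
within $k/20$. A search reveals at most $k$ of the $k^2$ bits. By
Lemma~\ref{lem:bits}, at least $k/6$ searches are needed in expectation.
\end{proof}

\section{Conclusions}\label{sec:concl}
For search algorithms, and for update sequences fixed in advance, maintaining all
betweenness centralities within $\eps$ costs $\widetilde\Theta(\eps^{-2/3})$
amortized searches per update. This is polynomially less than recomputation. The
results are asymptotic: we have neither optimized the logarithmic factors nor
implemented \algo{}.

Three questions remain open. Can the bound be made to hold for each single
update? Can it be achieved when the updates depend on earlier outputs? Can the
exponent $2/3$ be lowered in the running time by an algorithm outside our model,
for instance one that also searches subgraphs?

\appendix

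\section{Implementing \Learn}\label{app:learn}
This appendix proves Lemma~\ref{lem:learn}. A call $\Learn(H)$ runs a search at
every node of $H$ and then treats the pairs separately. Fix a pair, with source
$s$ and target $t$.

\subsection{Counting and sampling walks}
Let $\ell=\min_{c\in H}(d(s,c)+d(c,t))$. If $\ell=\infty$, or if the candidate is
shorter than $\ell$, there is nothing to do. Otherwise, let $\Phi$ be the set of
walks of length $\ell$ from $s$ to $t$ in the current graph that meet $H$.

Split a walk of $\Phi$ at its first node $c$ in $H$. Both parts are shortest
paths, by the minimality of $\ell$. Hence the walk has at most $2L$ nodes, and
\[
|\Phi|=\sum_{c\in H:\ d(s,c)+d(c,t)=\ell}\sigma^H(s,c)\,\sigma(c,t),
\]
where $\sigma^H(s,c)$ counts the shortest paths from $s$ to $c$ that meet $H$
only in $c$. For each $c$, the counts $\sigma^H(\cdot,c)$ and $\sigma(c,\cdot)$
are computed once for all pairs, in $O(m)$ time, on the two DAGs returned by the
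search.

After $O(|H|)$ further work for the pair, we know $|\Phi|$ and can draw a uniform
walk from $\Phi$ in $\tO(L)$ time. To do so, choose $c$ in proportion to its term
in the sum. Then choose each edge in proportion to the counts, by binary search
in precomputed prefix sums.

\subsection{Generating the priorities lazily}
Write $\rho(P)$ for the priority of a walk $P$. Let $y^*$ be the priority of the
candidate if it has length $\ell$, and let $y^*=\infty$ otherwise. The call must
find its \emph{level}
\[
y_{\rm end}=\min\Big\{y^*,\ \min_{P\in\Phi}\rho(P)\Big\},
\]
and it must store the minimizing walk, with its priority, if $y_{\rm end}<y^*$.

Let $\theta(P)$ be the largest level of an earlier call whose set $\Phi$
contained $P$, or $0$ if there is none. For a stored walk, $\theta(P)=\rho(P)$.
For any walk that was never stored, the history reveals only that
$\rho(P)>\theta(P)$. By memorylessness, given the history, the excesses
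$\rho(P)-\theta(P)$ of these walks are independent exponentials of mean $1$.

Start with $y=0$ and repeat the following trial.
\begin{enumerate}
\item Increase $y$ by an exponential variable of mean $1/|\Phi|$.
\item If $y\ge y^*$, stop with level $y^*$.
\item Draw $P$ uniformly from $\Phi$. If $y>\theta(P)$, store $P$ with priority
$y$ and stop with level $y$.
\end{enumerate}
The values of $y$ at which the different walks are drawn form independent Poisson
processes of rate $1$. So the first such value above $\theta(P)$ has exactly the
conditional distribution of $\rho(P)$, for every walk not yet stored. A stored
walk of $\Phi$ has $\theta(P)=\rho(P)\ge y^*$ and is never accepted. The
simulation is therefore exact.

It remains to compute $\theta(P)$ for a walk $P$ of the current graph. This walk
belonged to the set of an earlier call $\Learn(H')$, made at time $\tau'$ with
length $\ell'$, if and only if three conditions hold: $P$ meets $H'$, it has
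length $\ell'$, and none of its edges was inserted after $\tau'$. For each
$c\in H'$, that call appends its time and level to a list indexed by the pair, by
$\ell'$, and by $c$. Then $\theta(P)$ is found with one suffix-maximum query for
each node of $P$. With balanced search trees, recording a call takes $\tO(|H|)$
time per pair, and a trial takes $\tO(L)$ time.

The stored walks of a pair are kept in a heap, and each edge has a list of the
stored walks that use it. Storing a walk and later discarding it take $\tO(L)$
time.

\subsection{Bounding the number of trials}
The set $H$ may depend on priorities revealed earlier, so we use a martingale.
Fix a pair, a time $\tau$, a length $\ell$, and a number $y>0$. Let $\mathcal W$
be the finite set of walks of the pair that have length $\ell$ and are present in
$G_\tau$. This set does not depend on the algorithm. After $i$ calls, let
\[
Z_i=\sum_{P\in\mathcal W}\min\{\theta(P),y\},
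\]
and let $\mathcal E_i$ be the event that no walk of $\mathcal W$ with priority
below $y$ has been stored.

We claim that $\mathbf 1_{\mathcal E_i}e^{Z_i}$ is a martingale. Consider a call
with set $\Phi'$ and bound $y^*$. Condition on the history and on
$S=\min\{y^*,\min_{P\in\Phi'\setminus\mathcal W}\rho(P)\}$. The call stores a
walk of $\mathcal W$ with priority below $y$ exactly when some walk of
$\Phi'\cap\mathcal W$ has priority below $\min\{S,y\}$. The probability that this
does not happen is $e^{-\Delta}$, where
\[
\Delta=\sum_{P\in\Phi'\cap\mathcal W}\big(\min\{S,y\}-\theta(P)\big)_+ .
\]
Stored walks contribute $0$ to this sum, since for them $\theta(P)\ge y^*$. When
it does not happen, $\min\{y_{\rm end},y\}=\min\{S,y\}$, so $Z_i$ grows by
exactly $\Delta$. This proves the claim. The martingale is nonnegative and starts
at $1$, so the maximal inequality gives
\begin{equation}\label{eq:ville}
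\Pr\big(\exists i:\ \mathcal E_i\text{ holds and }Z_i\ge\Lambda\big)\le e^{-\Lambda}.
\end{equation}

Now consider a call at time $\tau$, with length $\ell$ and set
$\Phi\subseteq\mathcal W$. Let $y$ be the power of two with
$\Lambda\le y|\Phi|<2\Lambda$, and suppose that $y_{\rm end}>y$. Every walk of
$\mathcal W$ that was stored earlier is still in the store, so its priority is at
least $y^*\ge y_{\rm end}$. A walk stored by this call has priority
$y_{\rm end}$. Thus $\mathcal E_i$ holds after the call, and
$Z_i\ge y|\Phi|\ge\Lambda$. This is the event in~\eqref{eq:ville}.

For a given pair and time, $\ell$ has at most $n$ possible values. A shortest
path from a given node is determined by its set of nodes, so
$1\le|\Phi|\le n4^n$, and $y$ has $O(n)$ possible values. Take a union bound over
these $O(K(T+1)n^2)$ choices. With probability at least $1-\delta/4$, every call
ends, for every pair, at a level below $2\Lambda/|\Phi|$.

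The number of trials below that level is at most a Poisson variable of mean
$2\Lambda$. With probability at least $1-\delta/4$, it is $O(\Lambda)$ for every
call and every pair. A call then costs $\tO(|H|m)$ for its searches and counts,
plus $\tO(|H|+L)$ per pair. This proves Lemma~\ref{lem:learn}. \qed

\section{Unique Shortest Paths}\label{app:unique}
This appendix proves Theorem~\ref{thm:unique}. We represent walks implicitly and,
as \textsf{ABRA} does~\cite{ABRA}, group the nodes that behave identically on the
sample.

Empty the stores of every tracker after each \emph{epoch} of
$\lceil1/\eps\rceil$ times. By Theorem~\ref{thm:tracker}, an epoch uses
$\tO(\eps^{-5/3})$ searches, so the total number of searches has the same bound
as before. Priorities are not needed, because $D_\tau(\pi)$ is the only walk of
minimum length. The two properties of \Learn{} used in the analysis hold however
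ties between longer walks are broken.

Each search returns two trees, which we keep, numbered in depth-first order. A
stored walk is a pointer to a search. Whether it contains a given node, and which
edges it uses there, can be decided in logarithmic time. An epoch stores
$\tO(\eps^{-O(1)})$ walks, so we can afford to check all of them at $x_\tau$
after each update.

Consider the tree paths that join a node searched in this epoch to a node of $A$
or $B$. There are $\tO(\eps^{-O(1)})$ of them. Call two nodes \emph{equivalent}
if they lie on the same such paths, except that each node of $A$ or $B$ forms its
own class. Equivalent nodes receive the same estimates. In one tree, the listed
nodes below a given node form an interval in depth-first order. So the classes
can be refined after each search in $\tO(n)$ time, by sorting. We compute each
estimate for one node per class and copy it to the others. It remains to show
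that there are $\tO(\eps^{-O(1)})$ classes.

Let $X$ be the set of nodes $x_\tau$ of the updates in the epoch. Removing $X$
cuts the tree paths into $p=\tO(\eps^{-O(1)})$ pieces. The graph induced on
$V\setminus X$ does not change during the epoch, and each piece is a unique
shortest path in it. So if two pieces both visit a node $v$ before a node $w$,
they agree between $v$ and $w$.

Such a family has bounded VC-dimension~\cite{FNS}. Here is a short argument that
it shatters no five nodes. Suppose that a piece visits $v_1,\dots,v_5$ in this
order. A piece that contains $v_1,v_3,v_5$ but neither $v_2$ nor $v_4$ must visit
them in the order $v_5,v_3,v_1$. If both pieces exist, then every piece that
contains $v_1$ and $v_5$, in either order, also contains $v_3$.

The dual of a set system of VC-dimension $d$ has VC-dimension less than
$2^{d+1}$~\cite{Assouad}. By the Sauer--Shelah lemma, the nodes outside $X$
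therefore have at most $(p+1)^{31}$ membership patterns. The nodes of $X$, $A$,
and $B$ add $\tO(\eps^{-2})$ classes. This proves Theorem~\ref{thm:unique}. \qed

\end{document}
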